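# Total interaction index: Exact minimax risk per function evaluation under a fourth moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total interaction index (TII) measures the variance of a response that is due to terms involving two given inputs together. Fruth, Roustant and Kuhnt proved that its Liu and Owen estimator is asymptotically efficient for data from its own design. We compare this estimator with all procedures that use $N$ function evaluations, including adaptive ones. The inputs are independent with continuous distributions. The risk is the largest mean squared error over functions whose interaction part has fourth moment at most one, the other terms being arbitrary.

With at least three inputs, the minimax risk for one TII is asymptotic to $16/N$. The Liu and Owen estimator attains it, and is exactly minimax among unbiased procedures at every sample size. The same holds, with constant $4^k$, for the superset importance of $k$ out of $d>k$ inputs. With exactly two inputs the constant for the TII is 4, and a design built on the Fano plane attains it. For all TIIs of $d\ge3$ inputs, the Liu and Owen method has asymptotic efficiency at least $1-2/d$ among non-adaptive procedures. Even adaptive procedures need order $d^2$ evaluations to reach a small fixed risk.

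*Keywords:* Sensitivity analysis, Superset importance, Interaction screening, Minimax risk, Adaptive design, Block design

## 1. Introduction

Variance-based sensitivity analysis divides the variance of a model output among the inputs and their interactions [1]. The superset importance of a group of inputs collects all terms that contain the whole group [2, 3]. For a pair of inputs it is called the total interaction index (TII). It vanishes when the two inputs never act together, and so it reveals the additive structure of a model.

The main result of Fruth, Roustant and Kuhnt [4, Propositions 6 and 7] is that the estimator of Liu and Owen [3] is asymptotically efficient in the sense of van der Vaart [5]. Their proof applies a lemma of Janon et al. [6] to exchangeable pairs computed from the outputs. The competitors are therefore the regular estimators based on those pairs. The later efficiency results of Klein et al. [7] for Sobol indices also take the sampling scheme as given.

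This leaves open whether the evaluations could be spent better. Consider a model with ten inputs. One replicate of the Liu and Owen estimator costs 4 evaluations for one TII, while the bilinear estimator of Owen [8] costs 3. For all 45 TIIs it costs 56 evaluations, while the pick-and-freeze method, with the reuse of evaluations due to Saltelli [9], costs 11 [4, Proposition 8 and Remark 2]. One might also use larger factorial designs, or choose points sequentially. Owen [8] compares quadratic estimators through a proxy for their variance, which does not give a lower bound.

Our aim is an efficiency theorem in which the design is free. We assume $d$ independent inputs with continuous distributions. The criterion is the worst mean squared error when the interaction part of interest has fourth moment at most one and the rest of the function is arbitrary. We obtain the following results for a budget of $N$ evaluations.

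- For a group of $k<d$ inputs, the minimax risk over all procedures is asymptotic to $4^k/N$. The Liu and Owen estimator has risk exactly $4^k/N$, and no unbiased procedure does better at any sample size (Theorem 1).
- For the TII with $d=2$, the constant is 4. It is attained by an estimator whose variance per evaluation is smaller than that of Liu and Owen whenever the TII is positive (Theorem 2).
- For any collection of pairs that leaves out at least one input, the shared Liu and Owen design attains the exact constant among non-adaptive procedures. For all pairs of $d\ge3$ inputs, its asymptotic efficiency among such procedures is at least $1-2/d$ (Theorem 3). Adaptivity cannot remove the quadratic cost (Theorem 4).

In the example with ten inputs, the Liu and Owen method has risk at most $224/N$ for all 45 TIIs. No unbiased non-adaptive procedure achieves less than $184/N$.

An exact minimax error over randomized algorithms was found by Mathé [10] for integration. Uribarri and Matakos [11] bound the number of evaluations needed to compute Shapley interaction indices without error. Both works concern linear functionals. Our main tool is a bound on the probability that a design detects a product of random signs. Its proof adapts the induction used for Sauer-type inequalities, in particular the bound on the number of strongly shattered sets (see [12]). We pass from information bounds to minimax bounds by the method of Hodges and Lehmann [13]. Nuisance terms are removed by an increasingly flat prior, as in the Hunt–Stein argument.

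Section 2 gives the framework and the detection bound. Section 3 studies two estimators. Section 4 proves their optimality for one index, and Section 5 treats many indices at once.

## 2. Theoretical aspects

### 2.1. Superset importance

Throughout, $X_1,\dots,X_d$ are independent real random variables with known distributions $\nu_1,\dots,\nu_d$ without atoms. Their joint law is $\nu$, and $\|\cdot\|_q$ is the norm of $L^q(\nu)$. Let $f=\sum_J\mu_J$ be the functional ANOVA decomposition of a square integrable Borel function. Let $E_i$ denote integration over $x_i$. For a nonempty set $I\subseteq\{1,\dots,d\}$, put

$$
P_If=\prod_{i\in I}(\mathrm{Id}-E_i)f=\sum_{J\supseteq I}\mu_J,\qquad \Upsilon_I(f)=\|P_If\|_2^2 .
$$

We call $P_If$ the interaction part. The number $\Upsilon_I$ is the superset importance, and $\mathfrak D_{i,j}=\Upsilon_{\{i,j\}}$ is the TII.

### 2.2. Procedures, cost and risk

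**Definition 1.** A *procedure* draws a random seed and evaluates $f$ at successive points. Each point, the decision to stop and the final estimate $T$ are measurable functions of the seed and the values observed so far. The procedure has *cost* $N$ if its expected number of evaluations is at most $N$ for every $f$. It is *non-adaptive* if the points and their number depend on the seed only. Its *risk* is

$$
R_I(T)=\sup_{f\in\mathcal F_I}\mathrm E\,(T-\Upsilon_I(f))^2,\qquad
\mathcal F_I=\{f\in L^2(\nu):\|P_If\|_4\le1\}.
$$

It is *unbiased* if $\mathrm ET=\Upsilon_I(f)$ for all $f\in\mathcal F_I$.

By Proposition 2 below, finiteness of $\|P_If\|_4$ is exactly the moment assumption of [4]. The bound 1 fixes the scale. The terms outside $P_If$ are unrestricted, as is natural when an interaction is screened among much larger effects.

**Remark 1.** The pointwise criterion of [4] has no useful analogue for these procedures. Let $T(f)$ be a non-adaptive unbiased estimator and let $f_0\in\mathcal F_I$ be a known function. Then $T(f)-T(f_0)+\Upsilon_I(f_0)$, computed with a common seed, is unbiased, has the same cost, and has variance zero at $f_0$. This is why we use a minimax criterion.

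### 2.3. Detection of an interaction by a design

Write $[L]=\{1,\dots,L\}$. Let $V$ be a set of coordinates, $I\subseteq V$ and $A\subseteq[L]^V$. A *line in direction $i$* is a set of $L$ points that agree outside coordinate $i$.

**Definition 2.** An *$I$-contrast on $A$* is a function $c:[L]^V\to\mathbb R$ that vanishes outside $A$ and sums to zero on every line in a direction of $I$. The set $A$ *detects* a function $g$, relative to $I$, if $\sum_yc(y)g(y)\ne0$ for some such $c$. Let $u_i(b)$, for $i\in V$ and $b\in[L]$, be independent uniform signs. We write $\pi_I(A)$ for the probability that $A$ detects

$$
\chi_I(y)=\prod_{i\in I}u_i(y_i).
$$

By linear algebra, $A$ fails to detect $g$ exactly when $g$ agrees on $A$ with a linear combination of indicators of lines in directions of $I$.

**Proposition 1.** *For every $A$ and $I$, we have $\pi_I(A)\le4^{-|I|}|A|$.*

*Proof.* Fix $j\in V$. Let $A'$ be the projection of $A$ that deletes coordinate $j$. Let $A''$ be the random set of those $y\in A'$ for which $u_j$ is not constant on $\{b:(y,b)\in A\}$. If this fibre has $m$ points, then $y\in A''$ with probability $1-2^{1-m}$. For all integers $m\ge1$,

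$$
4(1-2^{1-m})\le m,\qquad 1+2(1-2^{1-m})\le m .
$$

Summing over fibres gives

$$
4\,\mathrm E|A''|\le|A|,\qquad |A'|+2\,\mathrm E|A''|\le|A|. \tag{1}
$$

Let $c$ be an $I$-contrast on $A$. If $j\notin I$, then $c'(y)=\sum_bc(y,b)$ is an $I$-contrast on $A'$, and $\langle c',\chi_I\rangle=\langle c,\chi_I\rangle$.

If $j\in I$, put $c''(y)=\sum_bc(y,b)u_j(b)$. This vanishes outside $A''$, because $\sum_bc(y,b)=0$. It is thus an $(I\setminus\{j\})$-contrast on $A''$, and $\langle c'',\chi_{I\setminus\{j\}}\rangle=\langle c,\chi_I\rangle$. Since $u_j$ is independent of the other signs, we obtain

$$
\pi_I(A)\le\pi_I(A')\quad(j\notin I),\qquad
\pi_I(A)\le\mathrm E\,\pi_{I\setminus\{j\}}(A'')\quad(j\in I). \tag{2}
$$

Clearly $\pi_\emptyset(A)\le|A|$. Induction on $|I|$, using the first part of (1) and the second part of (2), completes the proof. □

Equality holds for a two-level factorial design in the coordinates of $I$. This is the design used by Liu and Owen.

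## 3. Estimation methods

### 3.1. The Liu and Owen estimator

Let $k=|I|$, let $\boldsymbol Z$ be an independent copy of $\boldsymbol X$, and put

$$
\Delta_I=\sum_{J\subseteq I}(-1)^{|J|}f(\boldsymbol Z_J,\boldsymbol X_{-J}).
$$

Liu and Owen [3] showed that $\mathrm E\Delta_I^2=2^k\Upsilon_I$. Their estimator $T_{I,n}$ is the mean of $n$ independent copies of $2^{-k}\Delta_I^2$. It is unbiased and has cost $2^kn$. For $k=1$ it is Jansen's estimator of the total sensitivity index [14].

**Proposition 2.** *We have $\|P_If\|_4^4\le\mathrm E\Delta_I^4\le8^k\|P_If\|_4^4$. Consequently $R_I(T_{I,n})\le2^k/n$.*

*Proof.* The first inequality follows from $\mathrm E(\Delta_I\mid\boldsymbol X)=P_If(\boldsymbol X)$.

For the second, note that $\Delta_I$ is almost surely unchanged when $f$ is replaced by $P_If$. If a function $h$ has mean zero in $x_i$, then, with all other variables held fixed,

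$$
\mathrm E\,(h(X_i)-h(Z_i))^4=2\,\mathrm Eh^4+6\,(\mathrm Eh^2)^2\le8\,\mathrm Eh^4 .
$$

The function $P_If$ has mean zero in each coordinate of $I$. Differencing in one coordinate preserves this property in the others, so the inequality can be applied $k$ times. Finally, $\operatorname{var}(T_{I,n})\le4^{-k}\mathrm E\Delta_I^4/n$. □

### 3.2. A block design for two inputs

Let $d=2$. Draw independent copies $X_1^a$ of $X_1$ and $X_2^b$ of $X_2$, for $a,b\in\mathbb Z_7$. Evaluate

$$
Y_{(a,b)}=f(X_1^a,X_2^b)\qquad\text{whenever } b-a\in\{0,1,3\}.
$$

These 21 pairs are the edges of the incidence graph of the Fano plane. The graph is connected and bipartite, has 14 vertices of degree three, and has no cycle of length four.

Let $H$ be the orthogonal projection of $\mathbb R^{21}$ onto the vectors that sum to zero at every vertex. Its rank is $21-13=8$. Define

$$
U=\tfrac18\,Y^{\top}HY,
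$$

and let $U_n$ be the mean of $n$ independent copies of $U$. The statistic $U$ is the classical residual mean square of a balanced incomplete block design. Such designs were used in a different way for first-order indices by Morris, Moore and McKay [15].

**Proposition 3.** *Let $d=2$ and $g=P_{\{1,2\}}f\in L^4(\nu)$. Then $U_n$ is nonnegative and unbiased for $\mathfrak D=\mathfrak D_{1,2}$, and*

$$
21n\operatorname{var}(U_n)\le4\|g\|_4^4,\qquad
21n\operatorname{var}(U_n)\le4n\operatorname{var}(T_{\{1,2\},n})-\tfrac{11}4\mathfrak D^2 .
$$

*Proof.* The maps $(a,b)\mapsto(a+1,b+1)$ and $(a,b)\mapsto(2a,2b+1)$ generate a group of automorphisms that is transitive on edges. Hence $H_{ee}=\rho:=8/21$ for every edge $e$.

The three edges at a vertex index a symmetric submatrix of $H$ with zero row sums. So $H_{ee'}=-\rho/2$ for each of the four edges $e'$ adjacent to $e$. Since $H^2=H$, the sum of $H_{ee'}^2$ over the edges $e'$ disjoint from $e$ is $\rho-2\rho^2$.

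Write $G_{(a,b)}=g(X_1^a,X_2^b)$. As $H$ removes additive terms,

$$
8U=\rho\sum_eG_e^2+\sum_{e\ne e'}H_{ee'}G_eG_{e'}. \tag{3}
$$

A product of at most four variables $G_e$ has mean zero if some vertex occurs in exactly one factor. This gives $\mathrm EU=\mathfrak D$. The graph has no cycle of length at most four. Hence the products $G_eG_{e'}$, over unordered pairs of distinct edges, are uncorrelated with each other and with all the squares in (3).

Put $\beta=\|g\|_4^4$ and $\alpha=\sum_{i=1}^2\mathrm E\big[\mathrm E(g^2\mid X_i)^2\big]$. Then

$$
64\operatorname{var}(U)=21\rho^2(\beta+2\alpha-5\mathfrak D^2)
+42\left[\tfrac12\rho^2\alpha+(\rho-2\rho^2)\mathfrak D^2\right].
$$

Using $64=21^2\rho^2$, this becomes

$$
21\operatorname{var}(U)=\beta+3\alpha-\tfrac{15}4\mathfrak D^2 . \tag{4}
$$

The ANOVA decomposition of $g^2$ gives $\alpha-2\mathfrak D^2\le\beta-\mathfrak D^2$. So (4) is at most $4\beta$.

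For the Liu and Owen estimator, the same expansion gives

$$
\mathrm E\Delta_{\{1,2\}}^4=4\beta+12\alpha+12\mathfrak D^2
+24\,\mathrm E\Big[\mathrm E\big(g(X_1,X_2)g(Z_1,X_2)\mid X_1,Z_1\big)^2\Big].
$$

Therefore $4n\operatorname{var}(T_{\{1,2\},n})\ge\beta+3\alpha-\mathfrak D^2$. Comparison with (4) gives the second bound. □

## 4. Minimax properties of the estimators

We first show that detection probabilities limit the accuracy of every procedure.

Fix a set $V$ of inputs and an input $r\notin V$. For each $i\in V\cup\{r\}$, split the real line into $L$ intervals of $\nu_i$-probability $1/L$. This divides the input space into *cells* $(w,y)\in[L]\times[L]^V$, where $w$ indexes the interval of $x_r$. A *step function* is a function that is constant on each cell.

For one run of a procedure, let $A$ be the set of cells in which $f$ is evaluated. Put

$$
A_w=\{y:(w,y)\in A\},\qquad S_J=\sum_{w=1}^L\pi_J(A_w).
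$$

We also write $\varphi(m)=m^{-1}(1-5m^{-1/5})$ for $m>0$.

**Proposition 4.** *Let $\emptyset\ne J\subseteq V$, and let $I=J$ or $I=J\cup\{r\}$. Suppose that, for infinitely many $L$, a procedure $T$ satisfies $\mathrm ES_J\le m$ for every step function $f$. Then $R_I(T)\ge\varphi(m)$. If $T$ is unbiased, then $R_I(T)\ge1/m$.*

*Proof.* Assume that $R=R_I(T)$ is finite. Truncate $T$ to $[-C,C]$, where $C\ge1$. As $0\le\Upsilon_I\le1$ on $\mathcal F_I$, the mean squared error there remains at most $R$. The absolute bias on $\mathcal F_I$ is now at most $b$, where we may always take $b=\sqrt R$. If the original procedure is unbiased, its second moment on $\mathcal F_I$ is at most $R+1$, and we may take $b=(R+1)/C$.

*Step 1: a random interaction.* Fix $0<p_0<p_1<1$ and $\gamma>0$ with $\gamma^2p_1<1$. For $p\in[p_0,p_1]$, let $B_1,\dots,B_L$ be Bernoulli variables with mean $p$. Let $u_w=(u_{w,j}(l))_{j\in J,\,l\in[L]}$ be arrays of uniform signs. All these variables are independent. Put $\theta=(B_w,u_w)_{w\in[L]}$ and

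$$
g_\theta(w,y)=\sqrt\gamma\,B_w\prod_{j\in J}u_{w,j}(y_j).
$$

A mean of $L$ independent centred variables bounded by 1 has fourth moment at most $3/L^2$. Hence $\mathrm E\|E_jg_\theta\|_4^4\le3\gamma^2/L^2$ for each $j\in J\cup\{r\}$. Expanding the product that defines $P_I$ gives

$$
\|g_\theta-P_Ig_\theta\|_4\le2^{|I|}\max_{j\in I}\|E_jg_\theta\|_4 .
$$

Together with Chebyshev's inequality for the mean of the $B_w$, this shows that, as $L\to\infty$,

$$
\Upsilon_I(g_\theta)\to\gamma p,\qquad\|P_Ig_\theta\|_4^4\to\gamma^2p<1 \tag{5}
$$

in probability, uniformly in $p\in[p_0,p_1]$.

*Step 2: a large nuisance term.* Fix an $L$ for which the hypothesis holds. Let $\mathcal N$ be the span of the indicators of lines of cells in directions of $J$. Then $P_Ih=0$ for all $h\in\mathcal N$. Let $\eta$ be a standard Gaussian vector in this finite-dimensional space, and run the procedure on $g_\theta+\sigma\eta$.

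The pair $(A,T)$ takes values in a compact space, and $\theta$ has finitely many values. Along some sequence $\sigma\to\infty$, the law of $(A,T)$ given $\theta$ therefore converges weakly to a law $\Lambda_\theta$, for every $\theta$. Under $\Lambda_\theta$ we still have $\mathrm ES_J\le m$. If $g_\theta\in\mathcal F_I$, the bounds $R$ and $b$ also persist, with target $\Upsilon_I(g_\theta)$.

Suppose that $g_\theta-g_{\theta'}$ agrees on a set $a$ of cells with some $h\in\mathcal N$. Then $g_\theta+\sigma\eta$ and $g_{\theta'}+\sigma(\eta+h/\sigma)$ agree on $a$. With the same seed, the run on one of them has $A=a$ if and only if the run on the other does, and the two estimates then coincide. The total variation distance between the laws of $\eta$ and $\eta+h/\sigma$ tends to zero. Hence

$$
\Lambda_\theta(\{a\}\times\cdot)=\Lambda_{\theta'}(\{a\}\times\cdot). \tag{6}
$$

*Step 3: the information about $p$.* Draw $\theta$ as in Step 1, and then draw $(A,T)$ from $\Lambda_\theta$. Write $\mathrm E_p$ for the resulting expectation.

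For a set $a$ of cells, define a record $z=z(a,\theta)$ as follows. Put $z_w=u_w$ if $a_w$ detects $g_\theta(w,\cdot)$ relative to $J$, which forces $B_w=1$. Put $z_w=*$ otherwise.

If $z(a,\theta)=z(a,\theta')$, then for each $w$ the functions $g_\theta(w,\cdot)$ and $g_{\theta'}(w,\cdot)$ are either equal or both undetected. By the observation after Definition 2, identity (6) applies. Thus $\Lambda_\theta(\{a\}\times\cdot)$ is a measure $q_{a,z}$ that depends on $\theta$ only through $z$.

Let $\kappa$ be the number of $w$ with $z_w\ne*$. Summing over all $\theta$ with a given record, we find that $(A,z(A,\theta),T)$ has law

$$
\big(2^{-L|J|}p\big)^{\kappa}\prod_{w:\,z_w=*}\big(1-p\,\pi_J(a_w)\big)\;q_{a,z}(dt).
$$

With $\pi_w=\pi_J(A_w)$, the log-likelihood is, up to a constant,

$$
\ell(p)=\kappa\log p+\sum_{z_w=*}\log(1-p\pi_w).
$$

There are finitely many pairs $(a,z)$, so we may differentiate under the expectation. The identity $\mathrm E_p\ell'=0$ reads

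$$
\frac{\mathrm E_p\kappa}{p}=\mathrm E_p\sum_{z_w=*}\frac{\pi_w}{1-p\pi_w}.
$$

Substituting it in the Fisher information $\iota(p)=-\mathrm E_p\ell''$ gives

$$
\begin{aligned}
\iota(p)&=\frac{\mathrm E_p\kappa}{p^2}+\mathrm E_p\sum_{z_w=*}\frac{\pi_w^2}{(1-p\pi_w)^2}\\
&=\mathrm E_p\sum_{z_w=*}\frac{\pi_w}{p(1-p\pi_w)^2}\le\frac{m}{p(1-p)^2}.
\end{aligned} \tag{7}
$$

*Step 4: the risk bound.* Let $e(p)=\mathrm E_pT$. Since $T$ is bounded, (5) gives, uniformly in $p$ as $L\to\infty$,

$$
\operatorname{var}_p(T)\le\mathrm E_p(T-\gamma p)^2\le R+o(1),\qquad|e(p)-\gamma p|\le b+o(1).
$$

The Cauchy–Schwarz inequality gives $e'(p)\le\sqrt{\operatorname{var}_p(T)\,\iota(p)}$. Integrate over $[p_0,p_1]$, use (7), and let $L\to\infty$. The result is

$$
\gamma(p_1-p_0)-2b\le\frac{2\sqrt{mR}\,(\sqrt{p_1}-\sqrt{p_0})}{1-p_1}. \tag{8}
$$

For $0<\varepsilon<1$, take $p_1=\varepsilon$ and $p_0=\varepsilon(1-\varepsilon)^2$, and let $\gamma\uparrow\varepsilon^{-1/2}$. Then

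$$
\sqrt{mR}\ge(1-\varepsilon)\big(1-\varepsilon/2-b\,\varepsilon^{-3/2}\big).
$$

In the unbiased case, let $C\to\infty$ and then $\varepsilon\to0$ to get $mR\ge1$.

In the general case take $\varepsilon=m^{-1/5}$. We may assume $mR\le1$ and $5\varepsilon<1$, since otherwise there is nothing to prove. Then $b\,\varepsilon^{-3/2}\le\varepsilon$. Hence $\sqrt{mR}\ge1-5\varepsilon/2$, and so $mR\ge1-5\varepsilon$. □

We can now prove the main result.

**Theorem 1.** *Let $|I|=k$ with $1\le k<d$.*

1. *Every unbiased procedure of cost $N$, adaptive or not, has $R_I(T)\ge4^k/N$. For every $n\ge1$, equality holds for $T_{I,n}$ with $N=2^kn$.*
2. *Every procedure of cost $N$ has*

$$
R_I(T)\ge\frac{4^k}N\left(1-5\Big(\frac{4^k}N\Big)^{1/5}\right).
$$

*Hence the minimax risk is asymptotic to $4^k/N$ as $N\to\infty$, and the Liu and Owen estimator is asymptotically minimax.*

*Proof.* Take $V=J=I$ and any $r\notin I$. By Proposition 1, $S_J\le4^{-k}|A|$ in every run. So Proposition 4 applies with $m=N/4^k$. The upper bounds follow from Proposition 2 with $n=\lfloor N/2^k\rfloor$. □

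The condition $k<d$ cannot be dropped. The next result settles the remaining case for a single TII.

**Theorem 2.** *Let $d=2$ and $I=\{1,2\}$. Every procedure of cost $N$ has risk at least $\varphi(N/4)$, and every unbiased one has risk at least $4/N$. The estimator $U_n$ has risk exactly $4/N$ with $N=21n$. Hence the minimax risk is asymptotic to $4/N$.*

*Proof.* Apply Propositions 1 and 4 with $r=1$, $V=J=\{2\}$ and $m=N/4$. The upper bound is Proposition 3. □

For comparison, the Liu and Owen estimator has variance $12/N$ when $f$ is the product of a balanced sign of $x_1$ and a balanced sign of $x_2$.

**Remark 2.** Theorem 1 has a local version. Fix $\tau\in(0,1)$ and restrict $\mathcal F_I$ to functions with $\Upsilon_I$ in a fixed neighbourhood of $\tau$. The proof of (8) still applies with $p_1=\tau^2$, $p_0$ close to $p_1$ and $\gamma$ close to $1/\tau$. Along a sequence of procedures with $NR$ bounded, $b=\sqrt R\to0$. Letting $\gamma\uparrow1/\tau$ and $p_0\uparrow p_1$ then gives

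$$
\liminf_{N\to\infty}NR\ge4^k(1-\tau^2)^2 .
$$

In particular, the constant remains $4^k$ when $\Upsilon_I$ is restricted to any fixed neighbourhood of zero, the range of interest in screening.

## 5. Estimating the full set of TIIs

Let $\mathcal I$ be a nonempty family of sets of size $k$. Let $K=K(\mathcal I)$ be the number of sets, including the empty one, that are contained in some member of $\mathcal I$. Evaluating $f(\boldsymbol Z_J,\boldsymbol X_{-J})$ for these $K$ sets $J$ yields all the differences $\Delta_I$. By Proposition 2, this *shared design* has cost $N=Kn$ and

$$
\max_{I\in\mathcal I}R_I(T_{I,n})\le\frac{2^kK}N. \tag{9}
$$

For $e$ pairs involving $v$ inputs, $K=1+v+e$. For all pairs, $K=1+d+\binom d2$, as in [4, Remark 2].

### 5.1. Non-adaptive procedures

Call $\mathcal I$ *complete* if it consists of all $k$-subsets of some set. We need a joint version of Proposition 1.

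**Proposition 5.** *Let $\mathcal I$ be complete, or let it be any family of pairs. There are weights $\omega_I\ge0$ with sum $K(\mathcal I)$ such that, for every $L$, every $V\supseteq\bigcup\mathcal I$ and every $A\subseteq[L]^V$,*

$$
\sum_{I\in\mathcal I}\omega_I\,2^k\pi_I(A)\le|A|. \tag{10}
$$

*Proof.* For a family with one member, including $\{\emptyset\}$, this is Proposition 1. We continue by induction on the number of coordinates used, treating complete families first.

For a coordinate $j$, put

$$
\mathcal I_0=\{I\in\mathcal I:j\notin I\},\qquad\mathcal I_1=\{I\setminus\{j\}:j\in I\in\mathcal I\}.
$$

Suppose that both families are nonempty, and that each member of $\mathcal I_1$ is contained in a member of $\mathcal I_0$. Then $K(\mathcal I)=K(\mathcal I_0)+K(\mathcal I_1)$. Give each member of $\mathcal I$ the weight of the corresponding member of $\mathcal I_0$ or $\mathcal I_1$. By (2) and the induction hypothesis, the left side of (10) is at most $|A'|+2\,\mathrm E|A''|$. By (1), this is at most $|A|$.

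For a complete family with several members, any coordinate in use is a suitable $j$, and both smaller families are complete.

View a family of pairs as a graph. If some component has at least three vertices, take for $j$ a leaf of a spanning tree of that component. Every neighbour of $j$ then lies on an edge avoiding $j$. Also $\mathcal I_1$ is a complete family of singletons, so the same step applies.

There remains a family of at least two disjoint pairs. Choose one pair $J$. Let $A^\circ$ be the projection of $A$ that deletes both coordinates of $J$, and let $A^y$ be the fibre over $y\in A^\circ$. The restriction of a $J$-contrast to a fibre is a $J$-contrast. Hence $\pi_J(A)\le\sum_y\pi_J(A^y)$.

A nonzero $J$-contrast needs at least four points, so $\pi_J(A^y)=0$ if $|A^y|\le3$. Otherwise Proposition 1 gives $12\pi_J(A^y)\le\frac34|A^y|\le|A^y|-1$. Thus

$$
12\pi_J(A)+|A^\circ|\le|A| .
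$$

Give $J$ the weight 3, which is its contribution to $K$. For the other pairs, apply (2) twice and use the induction hypothesis on $A^\circ$. □

**Theorem 3.** *Let $k\ge1$, and let a non-adaptive procedure of cost $N$ return estimates $(T_I)_{I\in\mathcal I}$.*

1. *Suppose that $\mathcal I$ is complete or is a family of pairs, and that some input belongs to no member of $\mathcal I$. Then*

$$
\max_{I\in\mathcal I}R_I(T_I)\ge\varphi\Big(\frac N{2^kK}\Big).
$$

   *If the estimates are unbiased, the maximum is at least $2^kK/N$. The shared design attains this value with $N=Kn$, for every $n$.*

2. *Suppose that $\mathcal I$ consists of all $k$-subsets of $\{1,\dots,d\}$, with $k<d$. Then both lower bounds hold with $K$ replaced by*

$$
K'=\sum_{j=0}^k\binom{d-1}j\ge\Big(1-\frac kd\Big)K .
$$

*Proof.* For the first part, take $V=\bigcup\mathcal I$ and $r\notin V$. The law of $A$ does not depend on $f$. Applying (10) to each $A_w$ gives

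$$
\sum_{I\in\mathcal I}\omega_I2^k\,\mathrm ES_I\le N .
$$

So for each $L$, some $I$ satisfies $\mathrm ES_I\le N/(2^kK)$. One such $I$ occurs for infinitely many $L$. Apply Proposition 4 with $J=I$. The upper bound is (9).

For the second part, apply the first to the $k$-subsets of $\{1,\dots,d-1\}$, and use $\binom{d-1}j=(1-j/d)\binom dj$. □

### 5.2. Adaptive procedures

An adaptive procedure can move its budget between indices, so the last proof does not apply to it. A different argument shows that its cost must still grow in proportion to the number of indices.

**Theorem 4.** *Let $\mathcal I$ be any family of $M$ sets of the same size $k\ge1$. Every procedure of cost $N$ satisfies*

$$
R:=\max_{I\in\mathcal I}\ \sup_{f\in\bigcap_{J\in\mathcal I}\mathcal F_J}\mathrm E\,(T_I-\Upsilon_I(f))^2\ge\Big(28+2\sqrt{N/M}\Big)^{-2}.
$$

*In particular, $R\le\varepsilon^2$ with $0<\varepsilon\le1/56$ requires $N\ge M/(16\varepsilon^2)$.*

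*Proof.* Split every axis into $L$ intervals of equal probability. For $t\in[1/2,4/7]^{\mathcal I}$, define on the cells $y\in[L]^d$

$$
f(y)=\sum_{I\in\mathcal I}\sqrt{t_I}\,\xi_I(y_I),
$$

where all the $\xi_I(y_I)$ are independent standard normal variables. No member of $\mathcal I$ contains another, so $P_If=\sqrt{t_I}\,P_I\xi_I$. Also $\mathrm E\|E_j\xi_I\|_4^4=3/L^2$ for $j\in I$. As in (5), it follows that

$$
\Upsilon_I(f)\to t_I,\qquad\|P_If\|_4^4\to3t_I^2\le48/49
$$

in probability, uniformly in $t$. After truncating the estimates to $[0,1]$, we therefore have $\mathrm E_t(T_I-t_I)^2\le R'$ for all $I$ and $t$, with $R'=R+o(1)$.

Condition on the seed. The value of $f$ in a cell is a linear form in the variables $\sqrt{t_I}\,\xi_I(y_I)$, with coefficients that do not depend on $t$. Discard each evaluation whose form is a linear combination of earlier forms, since its value is already known. Let $Y=(Y_1,\dots,Y_s)$ be the remaining values.

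There are finitely many possible sequences of retained cells. A given sequence occurs exactly when the values in those cells lie in a certain set, and this set does not depend on $t$. Up to a constant, the log-likelihood is thus

$$
\ell(t)=-\tfrac12Y^\top\Sigma^{-1}Y-\tfrac12\log\det\Sigma,\qquad\Sigma=\sum_It_I\Sigma_I .
$$

Here $\Sigma_I$ is the covariance matrix of $\xi_I$ on the given cells, and $\Sigma$ is positive definite. Only finitely many Gaussian densities are involved, so we may differentiate under the expectation.

Put $\zeta=\Sigma^{-1/2}Y$ and $W_I=t_I\Sigma^{-1/2}\Sigma_I\Sigma^{-1/2}$. The $W_I$ are positive semidefinite and sum to the identity, so $W_I^2\preceq W_I$. Writing $\partial_I=\partial/\partial t_I$, we have

$$
t_I\partial_I\ell=\tfrac12(\zeta^\top W_I\zeta-\operatorname{tr}W_I),\qquad
-t_I^2\partial_I^2\ell=\zeta^\top W_I^2\zeta-\tfrac12\operatorname{tr}W_I^2\le\zeta^\top W_I\zeta .
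$$

The first expression has mean zero. Hence the Fisher information $\iota_I$ about $t_I$ satisfies $t_I^2\iota_I\le\mathrm E_t\operatorname{tr}W_I$. Averaging over the seed and summing over $I$ gives

$$
\sum_I\iota_I\le4\,\mathrm E_ts\le4N .
$$

Let $e_I(t)=\mathrm E_tT_I$. Then $|e_I(t)-t_I|\le\sqrt{R'}$ and $\partial_Ie_I\le\sqrt{R'\iota_I}$. The parameter box has side $1/14$, so the mean of $\partial_Ie_I$ over it is at least $1-28\sqrt{R'}$. Averaging also over $I$, and using concavity of the square root, we get

$$
1-28\sqrt{R'}\le2\sqrt{R'N/M}.
$$

Letting $L\to\infty$ completes the proof. □

**Remark 3.** By (9) and Theorem 4, estimating all TIIs with risk $\varepsilon^2\le56^{-2}$ has optimal cost of order $d^2/\varepsilon^2$. The pick-and-freeze method uses only $d+1$ evaluations per replicate. On this class of functions it must therefore use at least of order $d/\varepsilon^2$ replicates.

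Table 1 collects the results for pairs.

| Target | Procedures | Lower bound | Upper bound |
|---|---|---|---|
| One TII, $d\ge3$ | all | $16$ | $16$ |
| One TII, $d=2$ | all | $4$ | $4$ |
| $e$ pairs on $v<d$ inputs | non-adaptive | $4(1+v+e)$ | $4(1+v+e)$ |
| All pairs, $d\ge3$ | non-adaptive | $4\big(1+\binom d2\big)$ | $4\big(1+d+\binom d2\big)$ |
| All pairs | all | $\frac14\binom d2$ | $4\big(1+d+\binom d2\big)$ |

Table 1: Bounds on $N$ times the minimax risk as $N\to\infty$. The upper bound in the second row comes from $U_n$, and the others from the Liu and Owen method.

## 6. Conclusion

We studied the estimation of TIIs when only the number of evaluations is prescribed, for independent continuous inputs and under a fourth moment bound on the interaction part. For one index and at least three inputs, no change of design or estimator improves the asymptotic worst-case risk of the Liu and Owen method. For two inputs, a block design with 21 points is optimal instead. For the full set of TIIs, a cost quadratic in the dimension is unavoidable.

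Theorems 1 to 3 rely on the terms outside the interaction part being unrestricted. None of our lower bounds rules out gains from smoothness or other prior knowledge. We have not determined the exact constant for $k=d\ge3$, for the full set of pairs of $d\ge3$ inputs, or for adaptive estimation of several indices.
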